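# On the Amount of Cross-World Independence Needed for the Sharper Mediational Null Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miles (2023) showed that, without cross-world independence, a randomized interventional indirect effect can be nonzero although every individual lacks some link of the mediating path. He called this lack the sharper mediational null. I determine how much cross-world independence the phenomenon survives, for the path through all of $K$ ordered mediators in a complete causal graph with finite-valued variables. Suppose that the causal mechanisms are independent across any $r$ worlds. Then the interventional path-specific effect must vanish under the sharper null if and only if $r\ge K+1$. For an outcome in $[0,1]$, the supremum of the effect under this null, over all $K$, is $1/e$ for both $r=1$ and $r=2$, and is $\exp\{-r/2+O(r^{1/3})\}$ in general. Changing the estimand saves about half of the worlds and no more: a nonzero analytic function of the observed law that vanishes under the sharper null exists if and only if $r\ge K/2+1$.

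## 1 Introduction

The natural indirect effect (Robins and Greenland, 1992; Pearl, 2001) is an average of individual-level mediated effects. Its usual identification argument requires independence between counterfactuals that arise under conflicting interventions. The nonparametric structural equation model with independent errors (NPSEM-IE) imposes such cross-world independencies. The finest fully randomized causally interpretable structured tree graph (FFRCISTG) model does not (Robins, 1986; Robins and Richardson, 2010). Randomized interventional indirect effects (VanderWeele et al., 2014) are identified in either model, as are their extensions to paths through several mediators (Lin and VanderWeele, 2017).

Miles (2023) proposed three criteria for deciding whether such an effect measures mediation. The weakest is the *sharper null criterion*: the effect should be zero if, in each individual, either the exposure does not affect the mediator or the mediator does not affect the outcome. His Theorem 3 shows that the randomized interventional indirect effect fails this criterion under the FFRCISTG, and his example brings the effect arbitrarily close to $1/4$. He conjectured that interventional path-specific effects fail analogous criteria when their natural counterparts are unidentified. He also asked whether any nontrivial measure can satisfy the criteria without cross-world independence.

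Yu et al. (2024) have since expressed the gap between natural and interventional effects as a covariance. Chen and Lin (2025) showed that the separable indirect effect also fails the sharper null criterion under a population-level FFRCISTG. For two intermediate variables, Díaz (2024) constructed identified effects that satisfy path-specific null criteria under independence assumptions on the structural errors. Levis and Bonvini (2026) showed that those effects can have the opposite sign to the natural ones. These results do not address how many worlds an independence assumption has to span.

In this article, I require independence only among counterfactuals drawn from at most $r$ worlds at a time. The case $r=1$ is the FFRCISTG, and large $r$ gives the NPSEM-IE. For the path through all $K$ mediators of a complete graph with finite-valued variables, I obtain three results.

1. The interventional path-specific effect satisfies the sharper null criterion exactly when $r\ge K+1$. Miles's theorem is the case $K=r=1$.
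2. For an outcome in $[0,1]$, the effect is at most $e^{-\lceil r/2\rceil}$ in absolute value under the sharper null, whatever the number of mediators. Binary examples with many mediators show that the constant $1/2$ in the exponent is optimal.
3. Some nonzero analytic function of the observed law satisfies the criterion exactly when $r\ge K/2+1$. Below this threshold, every identified measure satisfying the criterion is zero on an open set of laws.

The second and third are the main results. The second is related to the study of $r$-wise independent bits, where exponential bounds with unspecified rates are familiar (Even et al., 1998). The closest work is Benjamini et al. (2012, Theorem 27). They consider $k$ such bits, each equal to zero with probability $q\le 1/2$, and ask when the bits can avoid being all equal to one. They show that $kq\ge r/2$ is necessary, and that $kq\ge Cr\log(1/q)$ is sufficient when $1/q$ is a prime power. The exact exponent requires a sufficient condition with leading constant $1/2$ and no logarithm (Lemma 3 below). It also requires a necessary condition for three-valued variables with unequal distributions (Lemma 2).

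Section 2 sets out the estimand and the models, and Section 3 states the criteria for a path. Sections 4, 5 and 6 present the three results. Section 7 interprets them for two mediators, and Section 8 discusses what remains open. Proofs are in the supporting materials.

## 2 Preliminaries

### 2.1 Notation and estimand

Let $A$ be an exposure with levels $0$ and $1$, let $M_1,\dots,M_K$ be ordered mediators with $K\ge1$, and let $Y$ be the outcome. Put $k=K+1$ and
$$(V_0,V_1,\dots,V_K,V_k)=(A,M_1,\dots,M_K,Y).$$
Each $V_j$ takes values in a finite set $\mathcal X_j$, two of whose elements are labeled $0$ and $1$. For the outcome, $\{0,1\}\subseteq\mathcal X_k\subseteq[0,1]$. Any variable may affect any later one. Baseline covariates are suppressed, so all statements may be read within a covariate stratum. The path of interest is
$$\pi:\quad A\to M_1\to\cdots\to M_K\to Y,$$
and its $j$th *link* is the arrow $V_{j-1}\to V_j$.

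A *history* of length $j$ is an element $h$ of $\mathcal X_0\times\cdots\times\mathcal X_{j-1}$. The counterfactual $V_j(h)$ is the value of $V_j$ when its predecessors are set to $h$, and $p_j(\cdot\mid h)$ is its distribution. I often write $h=(c,x)$, where $x$ is the value of $V_{j-1}$ and the *context* $c$ lists the earlier values. The notation $1^i0^l$ means $i$ ones followed by $l$ zeros. Observed variables and nested counterfactuals are defined by recursive substitution.

For $a\in\{0,1\}$, let $g_0^a$ be the point mass at $a$. Define recursively
$$g_j^a(v)=\sum_{c,x}p_j(v\mid c,x)\,\rho_j(c)\,g_{j-1}^a(x),\qquad \rho_j=g_0^1\otimes\cdots\otimes g_{j-2}^1, \tag{1}$$
where $\rho_1$ is the point mass at the empty context. Thus each argument of $V_j$ is an independent random draw. The draw on $\pi$ carries exposure level $a$, and all other draws carry level $1$. The *randomized interventional path-specific effect* along $\pi$ is
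$$\mathrm{PSE}^{\mathrm R}=\sum_y y\,\{g_k^1(y)-g_k^0(y)\}.$$
For $K=1$, this is the $\mathrm{NIE}^{\mathrm R}$ studied by Miles (2023). For larger $K$, it follows the construction of Lin and VanderWeele (2017), with every other path held at exposure level $1$.

### 2.2 Causal models and identification

A *world* is a history of length $k$, that is, a joint setting of the exposure and all mediators. For a world $w$, let $w_{<j}$ be its prefix of length $j$. A set of histories is *covered* by a set of worlds if each of the histories is a prefix of one of the worlds.

**Definition 1 ($r$-world model).** For an integer $r\ge1$, a counterfactual distribution belongs to $\mathcal M_r$ if, for every set $W$ of at most $r$ worlds, the following are mutually independent:
$$A,\quad \big(V_1(w_{<1})\big)_{w\in W},\quad\dots,\quad\big(V_k(w_{<k})\big)_{w\in W}.$$

These models decrease with $r$. The model $\mathcal M_1$ is the FFRCISTG, and $\mathcal M_r$ is the NPSEM-IE once $r$ reaches the total number of worlds. With one mediator, $\mathcal M_2$ already implies the usual cross-world assumption that $Y(1,m)$ is independent of $M_1(0)$.

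The index $r$ has an experimental meaning. Consider an idealized crossover study without carryover, in the spirit of Imai et al. (2013), in which each variable can be recorded and then reset before the next is generated. One period reveals an individual's counterfactuals along one world. Hence $\mathcal M_r$ consists of the distributions that no $r$-period study can distinguish from an NPSEM-IE.

The following assumption is in force throughout.

**Assumption 1 (Positivity).** The observed law $P$ gives positive probability to every value of $(V_0,\dots,V_k)$.

In every $\mathcal M_r$, the distribution $p_j(\cdot\mid h)$ then equals the observed conditional distribution of $V_j$ given history $h$. In particular, $\mathrm{PSE}^{\mathrm R}$ is identified by (1).

An *identified measure* is any real-valued function $\Psi(P)$ of the observed law, with null value zero. It is *analytic* if it is real analytic on the open simplex of positive laws. Examples include polynomials in the conditional probabilities, such as $\mathrm{PSE}^{\mathrm R}$, and log ratios of positive polynomials.

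## 3 Null criteria for a path

Call link $j$ *inactive* for an individual if, for that individual, $V_j(c,x)=V_j(c,x')$ for all $c$, $x$ and $x'$.

**Definition 2 (Sharper null for $\pi$).** Almost every individual has at least one inactive link. A measure satisfies the *sharper null criterion* in a model if it is zero at every distribution in the model for which this holds.

The inactive link may differ between individuals. For $K=1$, this is Miles's definition.

His other two criteria extend as follows. Assign an exposure level to every directed path from $A$ to $Y$ and evaluate the resulting nested counterfactual (Avin et al., 2005; Daniel et al., 2015). An *individual effect along $\pi$* is the change in this counterfactual when the level assigned to $\pi$ alone moves from $0$ to $1$. The *sharp null criterion* requires a measure to be zero when all such effects are zero. The *monotonicity criterion* requires it to be nonnegative when they are all nonnegative, and nonpositive when they are all nonpositive.

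An individual with an inactive link has no effect along $\pi$. A measure that fails the sharper null criterion therefore fails all three.

## 4 When the interventional effect satisfies the sharper null criterion

**Theorem 1.** *The $\mathrm{PSE}^{\mathrm R}$ satisfies the sharper null criterion in $\mathcal M_r$ if and only if $r\ge K+1$. For $r\le K$, it can be arbitrarily close to $2^{-(r+1)}$ under the sharper null.*

The counterexamples in this section and the next share one form. Let $Z_1,\dots,Z_k$ be random bits, and set
$$V_j(h)=\begin{cases}1-Z_j,& h=1^{j-1}0,\\ 1,&\text{otherwise.}\end{cases} \tag{2}$$
Link $j$ is inactive exactly when $Z_j=0$. A world reveals at most one bit, determined by the position of its first zero. Independence across $r$ worlds therefore requires only that any $r$ of the bits be independent. The random draws in (1), however, give $\mathrm{PSE}^{\mathrm R}=\prod_j\Pr(Z_j=1)$, as though all the bits were independent.

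Theorem 1 bears on Miles's conjecture. For $K\ge2$, the natural effect along $\pi$ is not identified even in the NPSEM-IE (Avin et al., 2005). Under the FFRCISTG, the $\mathrm{PSE}^{\mathrm R}$ fails all three criteria, as he expected. Under the NPSEM-IE, it satisfies the sharper null criterion.

The NPSEM-IE does not in general restore the other two criteria when $K\ge2$, as a variant of Miles's confounder example shows. Let $U$ be a fair bit and $M_1=(U,AU)$. Let $M_2$ copy the second component of $M_1$, and let each later mediator copy its predecessor. Let $Y$ be $M_K$ times one minus the first component of $M_1$. Every nested counterfactual outcome is zero, yet $\mathrm{PSE}^{\mathrm R}=1/4$. Positivity can be arranged by Lemma 1. This is why the positive results of this article concern the sharper null.

## 5 The size of the interventional effect under the sharper null

Let $B(K,r)$ be the supremum of $|\mathrm{PSE}^{\mathrm R}|$ over all state spaces as in Section 2.1 and all distributions in $\mathcal M_r$ that satisfy positivity and the sharper null. Put $\lambda_r=r/2+2r^{1/3}$.

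**Theorem 2.**

*(a) For all $K$ and $r$, $\;B(K,r)\le e^{-\lceil r/2\rceil}$.*

*(b) If $K+1>r+2\lambda_r$, then*
$$B(K,r)\ge\Big(1-\frac{\lambda_r}{K+1-r}\Big)^{K+1}.$$

*(c) For all $K$, $\;B(K,1)=\{K/(K+1)\}^{K+1}$. For $K\ge2$, $\;B(K,2)\ge(1-1/K)^{K+1}$.*

*All the lower bounds hold with binary variables. Consequently,*
$$e^{-r/2-2r^{1/3}}\;\le\;\sup_K B(K,r)\;\le\;e^{-\lceil r/2\rceil},$$
*and the supremum equals $1/e$ for $r=1$ and for $r=2$.*

Part (c) shows that Miles's value of $1/4$ is optimal under the sharper null for one mediator, and that it rises to $1/e$ along longer paths. Two-world independence removes the problem entirely for one mediator. Over long paths, it does not reduce the worst case at all.

Part (a) gives large effects a mechanistic meaning. In $\mathcal M_r$, an effect exceeding $e^{-\lceil r/2\rceil}$ in absolute value proves that a positive fraction of individuals have every link active. This cutoff depends neither on the number of mediators nor on their numbers of levels.

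To see where the exponent comes from, suppose in (2) that each bit is zero with probability $\lambda/k$. For large $k$, the effect is close to $e^{-\lambda}$, and the first $r$ moments of the number of inactive links are close to those of a Poisson variable with mean $\lambda$. The sharper null requires this number never to be zero. The proofs show that the two requirements become compatible when $\lambda$ is about $r/2$.

## 6 Other identified measures

One might hope that a different estimand would need much less independence than $\mathrm{PSE}^{\mathrm R}$. Some saving is possible. Let $s=\lceil K/2\rceil+1$, and define the contexts
$$c_j=\begin{cases}1^{j-1},&1\le j<s,\\ 1^{j-s}0^{s-1},&s\le j\le k.\end{cases}$$
Consider the product of controlled effects
$$\Psi^*(P)=\prod_{j=1}^k\{p_j(1\mid c_j,1)-p_j(1\mid c_j,0)\}. \tag{3}$$
This measure is analytic and not identically zero. The late links are evaluated in worlds that branch off from one another at the early links. The worlds used for the late links then contain both sides of every early contrast.

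**Theorem 3.**

*(a) If $r\ge K/2+1$, then $\Psi^*$ satisfies the sharper null criterion in $\mathcal M_r$.*

*(b) Suppose $r<K/2+1$. Let $P_0$ be any positive law under which, for each $j=1,\dots,k$, $V_j$ is independent of $V_{j-1}$ given $V_0,\dots,V_{j-2}$. Then every law in some neighborhood of $P_0$ is generated by a distribution in $\mathcal M_r$ satisfying the sharper null. Hence any identified measure that satisfies one of the three criteria in $\mathcal M_r$ is zero on that neighborhood. If the measure is analytic, it is identically zero.*

Part (b) says that, below the threshold, sufficiently weak associations along the links can always be explained with no individual having the whole path. The proof gives somewhat more. The null distribution it constructs agrees, on every set of $r$ worlds, with an NPSEM-IE in which some individuals do have effects along $\pi$. Even an $r$-period crossover study could not tell the two apart.

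Analyticity cannot be dropped from the last sentence of the theorem. By Theorem 2, the measure $\max\{|\mathrm{PSE}^{\mathrm R}|-e^{-\lceil r/2\rceil},0\}$ satisfies the sharper null criterion in $\mathcal M_r$, and it is not identically zero. Theorem 3 determines exactly when such an open region of zeros is unavoidable.

## 7 Interpretation with two mediators

Consider a simplified version of the HIV example of Miles (2023). Let $A$ be the antiretroviral regimen, and let $M_1$, $M_2$ and $Y$ be indicators of toxicity, adherence and virologic failure. The sharper null says that, in each patient, the regimen does not affect toxicity, or toxicity does not affect adherence, or adherence does not affect failure.

Under the FFRCISTG, the interventional risk difference along this path can approach $8/27\approx0.30$ when the null holds. No nonzero analytic measure is guaranteed to vanish.

Under two-world independence, the interventional risk difference can still approach $1/8$. The measure (3), however, must now be zero. It is the product of three contrasts:
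$$\begin{aligned}
\Psi^*={}&\{E(M_1\mid A=1)-E(M_1\mid A=0)\}\\
&\times\{E(M_2\mid A=0,M_1=1)-E(M_2\mid A=0,M_1=0)\}\\
&\times\{E(Y\mid A=1,M_1=0,M_2=1)-E(Y\mid A=1,M_1=0,M_2=0)\}.
\end{aligned}$$
Two worlds suffice because the second and third contrasts are taken under opposite regimens. Under three-world independence, the interventional effect must be zero as well.

## 8 Discussion

Miles's counterexample is the first member of a family that survives independence across as many worlds as there are mediators. No fixed number of worlds supports a nonzero analytic measure satisfying his criteria for paths of every length. A moderate number nevertheless keeps the interventional effect small under the sharper null, since the worst case decays on average by a factor of $\sqrt e$ per world.

Three limitations should be noted. First, for $r\ge3$, Theorem 2 determines $\sup_KB(K,r)$ only to within a factor of $\exp(2r^{1/3})$. Second, the positive results concern the sharper null and do not allow for exposure-induced confounders outside the path. Third, the thresholds are those of the complete graph. Deleting arrows off the path gives a submodel, so the positive results continue to hold, but fewer worlds may then suffice. It would be useful to know the threshold of Theorem 3 for a general graph.

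---

# Supporting materials

## S1 Auxiliary results

In the examples for Sections 4 and 5, $A$ is a fair bit independent of everything else. The first lemma allows positivity to be ignored while constructing them.

**Lemma 1.** *Suppose a distribution in $\mathcal M_r$ has $0<\Pr(A=1)<1$ and satisfies the sharper null, but possibly not positivity. Then its $\mathrm{PSE}^{\mathrm R}$ is a limit of values attained in $\mathcal M_r$ under both positivity and the sharper null. The same holds for the sharp null.*

*Proof.* Fix $\eta\in(0,1)$. Independently for each $j$, with probability $\eta$, overwrite all the counterfactuals $V_j(h)$ by a single uniform draw from $\mathcal X_j$. Each vector in Definition 1 becomes a function of its former value and its own independent noise, so the new distribution is in $\mathcal M_r$. Every individual is either unchanged or has an inactive link, so the null is preserved. The new kernels $(1-\eta)p_j+\eta/|\mathcal X_j|$ are positive. Since $\mathrm{PSE}^{\mathrm R}$ is a polynomial in the kernels, it converges to its original value as $\eta\to0$. $\square$

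The next lemma tests a moment condition against a squared polynomial built from an eigenvector. This device is familiar from linear programming bounds for codes; see, for example, Navon and Samorodnitsky (2009).

**Lemma 2.** *Let $U_1,\dots,U_k$ take values in $\{0,1,2\}$, with means $\mu_j<1$ and $\sum_jU_j\ge1$ almost surely. Let $n\ge1$ be an integer. Suppose that every polynomial in $U_1,\dots,U_k$ of total degree at most $2n-1$ has the same mean as under the product of the marginal distributions. Then $\prod_j(1-\mu_j)\le e^{-n}$.*

*Proof.* We may assume that each $U_j$ takes all three values with positive probability. To see this, replace each $U_j$ independently, with small probability $\eta$, by a uniform draw from $\{1,2\}$. Averaging a polynomial over these replacements does not increase its degree, so the hypotheses are preserved. The value $0$ has positive probability because $\mu_j<1$. The general case follows on letting $\eta\to0$.

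*One coordinate.* Drop the index $j$, and write $\pi_t=\Pr(U=t)$. Let $L_0=1$, $L_1$ and $L_2$ be the orthonormal polynomials for this distribution, with signs chosen so that $L_d(0)>0$. Up to positive factors,
$$L_1(t)\propto\mu-t,\qquad \big(L_2(0),L_2(1),L_2(2)\big)\propto(1/\pi_0,\,-2/\pi_1,\,1/\pi_2).$$
Their leading coefficients alternate in sign.

Define the symmetric matrix $J(d,d')=E\{UL_d(U)L_{d'}(U)\}$. We have $J(0,2)=0$, and $J(d,d+1)$ is the ratio of the leading coefficients of $L_d$ and $L_{d+1}$. Hence all off-diagonal entries of $J$ are nonpositive. Also, $tL_d(t)=\sum_{d'}J(d,d')L_{d'}(t)$ for $t\in\{0,1,2\}$. The vectors $u(d)=L_d(0)$ and $w(d)=L_d(1)$ therefore satisfy $Ju=0$ and $Jw=w$.

Put
$$b=\frac{2\mu}{2-\mu},\qquad \phi(d)=b\Big\{1-\frac{w(d)}{u(d)}\Big\}.$$
Using $\pi_1+2\pi_0=2-\mu$ and $\mu\ge\pi_1$, we find
$$\phi(0)=0,\qquad \phi(1)=\frac{2}{2-\mu}\ge1,\qquad \phi(2)=\frac{2\mu}{\pi_1}\ge2.$$
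Thus $\phi(d)\ge d$. With products of vectors taken entrywise, $u\phi=b(u-w)$, so
$$J(u\phi)=-bw=u(\phi-b). \tag{S1}$$

*All coordinates.* For $d\in\{0,1,2\}^k$, now write $u(d)=\prod_ju_j(d_j)$ and $\phi(d)=\sum_j\phi_j(d_j)$. Let $b=\sum_jb_j$, and let $J$ be the sum of the matrices $J_j$, each acting on its own coordinate. The off-diagonal entries of $J$ are again nonpositive, $Ju=0$, and (S1) continues to hold. For $\xi=u(n-\phi)$, it follows that
$$(J-I)\xi=(b-n)u.$$

Let $\xi^+$ and $\xi^-$ be the positive and negative parts of $\xi$, and set
$$R=\sum_d\xi^+(d)\prod_jL_{j,d_j}(U_j).$$
If $\xi(d)>0$, then $\sum_jd_j\le\phi(d)<n$. So $R$ has degree at most $n-1$, and $(\sum_jU_j-1)R^2$ has degree at most $2n-1$. The latter is almost surely nonnegative, and its mean may be computed under the product distribution. By orthonormality,
$$0\le\langle\xi^+,(J-I)\xi^+\rangle=(b-n)\langle\xi^+,u\rangle+\langle\xi^+,(J-I)\xi^-\rangle.$$
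The last term is nonpositive, because $\xi^+$ and $\xi^-$ are nonnegative with disjoint supports. Moreover, $\langle\xi^+,u\rangle>0$, since $u>0$ and $\xi(0,\dots,0)=n$. Hence $b\ge n$.

Finally, $-\log(1-\mu)\ge2\mu/(2-\mu)$ on $[0,1)$, as one sees by comparing derivatives. Therefore $\prod_j(1-\mu_j)\le e^{-b}\le e^{-n}$. $\square$

**Lemma 3.** *If $k>r+2\lambda_r$, there are $r$-wise independent bits $Z_1,\dots,Z_k$, never all equal to one, with $\Pr(Z_j=0)=\lambda_r/(k-r)$ for every $j$.*

*Proof.* Let $q=\lambda_r/(k-r)<1/2$, let $p=1-q$, and let $N$ be binomial with parameters $k$ and $q$. We use the standard reduction to a moment problem and its dual, as in Benjamini et al. (2012).

It suffices to find $N'$ supported on $\{1,\dots,k\}$ with the same first $r$ moments as $N$. Given $N'$, place the zeros on a uniformly chosen subset of size $N'$. Write $(x)_i$ for the falling factorial. Any $i\le r$ specified bits are then all zero with probability $E\{(N')_i\}/(k)_i=q^i$. Inclusion–exclusion gives $r$-wise independence.

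Suppose that no such $N'$ exists. By Farkas' lemma, there is a real polynomial $T$ of degree at most $r$ with $T\ge0$ on $\{1,\dots,k\}$ and $E\{T(N)\}<0$. Define
$$F(z)=-E\{T(N)z^N\}.$$
All nonconstant coefficients of $F$ are nonpositive, so
$$\operatorname{Re}F(z)\ge F(1)>0\qquad\text{for }|z|\le1. \tag{S2}$$
Since $E\{(N)_iz^N\}=(k)_i(qz)^i(p+qz)^{k-i}$, we can factor
$$F(z)=(p+qz)^{k-r}S(z),\qquad \deg S\le r.$$
By (S2), every zero $\zeta$ of $S$ has $|\zeta|>1$. For $z=e^{\mathrm i\theta}$, it follows that
$$\frac{d}{d\theta}\arg S(z)=\sum_\zeta\operatorname{Re}\frac{z}{z-\zeta}=\sum_\zeta\Big\{\frac12+\frac{1-|\zeta|^2}{2|z-\zeta|^2}\Big\}\le\frac r2.$$

Let $t=r^{-1/3}\le1$, and let $\theta$ increase from $\pi-t$ to $\pi$. The number $p+qz$ stays in the right half-plane. Initially it has imaginary part $q\sin t$ and modulus at most one, so its argument is at least $q\sin t$. At the end its argument is zero. The total change in $\arg F$ is therefore at most
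$$\frac{rt}{2}-\lambda_r\sin t\;\le\;\frac1{2t^2}-\Big(\frac1{2t^3}+\frac2t\Big)\Big(t-\frac{t^3}6\Big)=-2+\frac1{12}+\frac{t^2}3\;\le\;-\frac{19}{12}<-\frac\pi2.$$
But by (S2), $\arg F$ stays in $(-\pi/2,\pi/2)$, and it ends at zero because $F(-1)$ is real. Its total change thus exceeds $-\pi/2$, a contradiction. $\square$

For the last lemma, a *response type* $f$ assigns a value $f(h)\in\mathcal X_j$ to every history $h$ of length $j$, for $j=1,\dots,k$. It lists one individual's counterfactuals. Let $\mathcal F$ be the finite set of all types, and let $\mathcal N$ be the set of types with an inactive link. Let $\mathcal W_r$ be the linear span of the real functions on $\mathcal F$ that depend on $f$ only through its values on a set of histories covered by $r$ worlds.

**Lemma 4.** *If $\varphi\in\mathcal W_r$ is nonzero and vanishes on $\mathcal N$, then $k\le2r-1$.*

*Proof.* Identify $\mathcal X_j$ with the integers modulo $m_j=|\mathcal X_j|$. Then $\mathcal F$ is a finite abelian group, with characters
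$$\chi_\alpha(f)=\prod_{j=1}^k\ \prod_{h\text{ of length }j}\exp\{2\pi\mathrm i\,\alpha(h)f(h)/m_j\},\qquad\alpha\in\mathcal F.$$
Call $\alpha$ *present* if $\chi_\alpha$ has a nonzero coefficient in the expansion of $\varphi$. Its *support* is $\{h:\alpha(h)\neq0\}$. A function of a subset of the coordinates involves only characters supported on that subset. Hence the support of every present $\alpha$ is covered by $r$ worlds.

Fix $j$, and restrict $\varphi$ to the subgroup of types whose $j$th link is inactive. Two characters $\chi_\alpha$ and $\chi_{\alpha'}$ have the same restriction exactly when $\alpha$ and $\alpha'$ agree on histories of length other than $j$ and
$$\sum_x\alpha(c,x)\equiv\sum_x\alpha'(c,x)\pmod{m_j}\quad\text{for every context $c$ of length $j-1$.} \tag{S3}$$
The restriction of $\varphi$ is zero, and distinct characters of the subgroup are linearly independent. So every present $\alpha$ has a present partner $\alpha'\ne\alpha$ with the same restriction. By (S3), they differ at two histories $(c,x)$ and $(c,x')$ with a common context.

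Start from any present $\alpha$, and update it for $j=k,k-1,\dots,1$ in turn. At step $j$, choose $\alpha'$, $(c,x)$ and $(c,x')$ as above. There are two cases.

- Both $(c,x)$ and $(c,x')$ are proper prefixes of histories in the support of $\alpha$. Keep $\alpha$, and call $j$ a *fork*.
- One of them, say $h$, is not a proper prefix of any history in the support. Since $\alpha(h)\ne\alpha'(h)$, at least one of $\alpha$ and $\alpha'$ is nonzero at $h$. Continue with that one, and call $j$ a *tip*.

Step $j$ changes only values at histories of length $j$, so no later step undoes an earlier one. The final $\alpha$ is present. Its support is nonempty, because $k$ is necessarily a tip.

Form the rooted tree consisting of all prefixes of histories in the final support, including the empty prefix. Let $\ell$ be its number of leaves. Each leaf belongs to the support, and no world covers two leaves, so $\ell\le r$.

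Each tip $j$ supplies a leaf of length $j$, so there are at most $\ell$ tips. Each fork $j$ supplies a vertex of length $j-1$ with at least two children. A rooted tree with $\ell$ leaves has at most $\ell-1$ such vertices. Therefore $k\le\ell+(\ell-1)\le2r-1$. $\square$

## S2 Proofs of the theorems

**Proof of Theorem 1.** Suppose that $r\ge k$ and that the sharper null holds. Fix arbitrary contexts $c=(c_1,\dots,c_k)$, with $c_j$ of length $j-1$. Define
$$X_0^{a,c}=a,\qquad X_j^{a,c}=V_j(c_j,X_{j-1}^{a,c}).$$
With $x_0=a$, the event $\{X_j^{a,c}=x_j\text{ for all }j\}$ equals $\bigcap_j\{V_j(c_j,x_{j-1})=x_j\}$. The $k$ histories involved are covered by $k$ worlds, so this event has probability $\prod_jp_j(x_j\mid c_j,x_{j-1})$. Expanding (1) now gives
$$\mathrm{PSE}^{\mathrm R}=\sum_{c}\Big\{\prod_{j=1}^k\rho_j(c_j)\Big\}\,E\big(X_k^{1,c}-X_k^{0,c}\big).$$
For an individual whose $j$th link is inactive, the two sequences agree from position $j$ onward. Every term is therefore zero.

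For the converse, consider (2) with $r$-wise independent bits that are never all one. The sharper null holds. A world has at most one prefix of the form $1^{j-1}0$. Hence, for any $r$ worlds, at most $r$ of the counterfactual vectors in Definition 1 are nonconstant, and the $j$th is a function of $Z_j$. The distribution thus belongs to $\mathcal M_r$.

By induction, $g_j^1$ is the point mass at $1$, while $g_j^0$ is supported on $\{0,1\}$ with $g_j^0(0)=g_{j-1}^0(0)\Pr(Z_j=1)$. Hence
$$\mathrm{PSE}^{\mathrm R}=\prod_{j=1}^k\Pr(Z_j=1). \tag{S4}$$
If $r\le K$, take $(Z_1,\dots,Z_{r+1})$ uniform on the vectors with an odd number of zeros, and set any remaining bits to one. These bits are $r$-wise independent and never all one, and (S4) equals $2^{-(r+1)}$. Lemma 1 completes the proof. $\square$

**Proof of Theorem 2.** *(a)* Write $\|\cdot\|$ for total variation distance, and let
$$\tau_j=\max_{c,x,x'}\|p_j(\cdot\mid c,x)-p_j(\cdot\mid c,x')\|.$$
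A Markov kernel whose rows are pairwise within distance $\tau$ multiplies total variation distances by at most $\tau$ (Dobrushin, 1956). In (1), the kernel taking $g_{j-1}^a$ to $g_j^a$ does not depend on $a$, and its rows are pairwise within $\tau_j$. Since $Y\in[0,1]$,
$$|\mathrm{PSE}^{\mathrm R}|\le\|g_k^1-g_k^0\|\le\prod_{j=1}^k\tau_j. \tag{S5}$$

We may assume that every $\tau_j$ is positive. For each $j$, choose histories $h_j$ and $h_j'$ with a common context, and a set $E_j\subseteq\mathcal X_j$, such that $p_j(E_j\mid h_j)-p_j(E_j\mid h_j')=\tau_j$. Put
$$U_j=I\{V_j(h_j)\notin E_j\}+I\{V_j(h_j')\in E_j\}.$$
Then $E(U_j)=1-\tau_j$. If link $j$ is inactive, then $U_j=1$. The sharper null therefore gives $\sum_jU_j\ge1$.

A monomial in the $U_j$ of degree at most $r$ is a sum of products of at most $r$ indicators. Each product involves at most $r$ histories, which are covered by $r$ worlds. Its mean thus factors over $j$, and so does the mean of the monomial. Lemma 2 applies with $n=\lceil r/2\rceil$, since $2n-1\le r$. It gives $\prod_j\tau_j\le e^{-\lceil r/2\rceil}$.

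*(b)* Use the bits of Lemma 3 in (2), and apply (S4) and Lemma 1.

*(c)* Taking means in $\sum_jU_j\ge1$ gives $\sum_j\tau_j\le k-1$. By (S5) and the inequality of arithmetic and geometric means, $B(K,1)\le(1-1/k)^k$. For the reverse inequality, let exactly one uniformly chosen bit be zero, and apply (S4) and Lemma 1.

For $r=2$, let all the bits be zero with probability $K^{-2}$. Otherwise, let exactly one uniformly chosen bit be zero. A given bit is zero with probability
$$K^{-2}+\frac{1-K^{-2}}{K+1}=\frac1K,$$
and two given bits are both zero with probability $K^{-2}$. The bits are therefore pairwise independent, and (S4) equals $(1-1/K)^{K+1}$. Lemma 1 applies as before.

The statements about $\sup_KB(K,r)$ follow from (a) and from letting $K\to\infty$ in (b) and (c). $\square$

**Proof of Theorem 3.** *(a)* Since $r$ is an integer, $r\ge s$. Note also that $2\le s\le k\le2s-1$. Let
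$$\Delta_j=I\{V_j(c_j,1)=1\}-I\{V_j(c_j,0)=1\}.$$
Then $\Psi^*=\prod_jE(\Delta_j)$, while $\prod_j\Delta_j=0$ almost surely under the sharper null. It suffices to show that $E(\prod_j\Delta_j)=\prod_jE(\Delta_j)$. On expanding the product, this follows if, for every $(x_1,\dots,x_k)\in\{0,1\}^k$, the histories $(c_j,x_j)$, $j=1,\dots,k$, are covered by $s$ worlds.

For $i=0,\dots,s-1$, choose a world $w^i$ beginning with $1^i0$. If $s+i\le k$, require further that it begin with $(c_{s+i},x_{s+i})=(1^i0^{s-1},x_{s+i})$. The two requirements are compatible because $s\ge2$. These worlds cover the histories with $j\ge s$. For $j<s$, the history $(c_j,0)=1^{j-1}0$ is a prefix of $w^{j-1}$, and $(c_j,1)=1^j$ is a prefix of $w^{s-1}$.

*(b)* Here $k\ge2r$. By Lemma 4, a member of $\mathcal W_r$ is determined linearly by its restriction to $\mathcal N$. Hence there are real numbers $t(f,f')$ such that
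$$\varphi(f)=\sum_{f'\in\mathcal N}t(f,f')\,\varphi(f')\qquad\text{for all }\varphi\in\mathcal W_r\text{ and }f\notin\mathcal N. \tag{S6}$$
Let $t^*=\max|t(f,f')|$.

We first generate each law near $P_0$ by an NPSEM-IE in which types outside $\mathcal N$ are rare. The kernels $p_j^0(\cdot\mid c,x)$ of $P_0$ do not depend on $x$. Let $\kappa>0$ be their smallest entry, and let $\varepsilon\in(0,1/2]$. Consider any positive law $P$ whose kernels are entrywise within $\varepsilon\kappa/2$ of those of $P_0$. Then
$$\tilde p_j=p_j^0+(p_j-p_j^0)/\varepsilon$$
is a probability kernel with entries at least $\kappa/2$. Independently for each $j$, generate the counterfactuals of $V_j$ as follows.

- With probability $1-\varepsilon$, draw one value from $p_j^0(\cdot\mid c,0)$ for each context $c$, independently, and assign it to $V_j(c,x)$ for all $x$.
- With probability $\varepsilon$, draw every $V_j(h)$ independently from $\tilde p_j(\cdot\mid h)$.

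Call the resulting distribution on types $Q$. Under $Q$, the law of $V_j(h)$ is $(1-\varepsilon)p_j^0(\cdot\mid h)+\varepsilon\tilde p_j(\cdot\mid h)=p_j(\cdot\mid h)$.

A type outside $\mathcal N$ requires the second option at all $k$ links. A type in $\mathcal N$ can be generated by the first option at one inactive link and the second option at the other $k-1$ links. Therefore
$$Q(\mathcal F\setminus\mathcal N)\le\varepsilon^k,\qquad Q(f')\ge\gamma\,\varepsilon^{k-1}\quad\text{for all }f'\in\mathcal N, \tag{S7}$$
where $\gamma>0$ depends only on $\kappa$ and the state spaces. Fix $\varepsilon$ so that $t^*\varepsilon\le\gamma$. This fixes the neighborhood of $P_0$.

Now define $Q'$ to be zero outside $\mathcal N$, and set
$$Q'(f')=Q(f')+\sum_{f\notin\mathcal N}Q(f)\,t(f,f'),\qquad f'\in\mathcal N.$$
By (S7), $Q'$ is nonnegative. By (S6), $\sum_fQ'(f)\varphi(f)=\sum_fQ(f)\varphi(f)$ for every $\varphi\in\mathcal W_r$. Taking $\varphi=1$ shows that $Q'$ is a probability distribution. Taking indicator functions shows that the counterfactuals along any $r$ worlds have the same joint law under $Q'$ as under $Q$.

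Draw the type from $Q'$, and draw $A$ independently from its marginal under $P$. The resulting distribution lies in $\mathcal M_r$, has kernels $p_j$, and so generates $P$. It satisfies the sharper null because $Q'$ is supported on $\mathcal N$.

An identified measure that satisfies any of the three criteria satisfies the sharper null criterion, and so vanishes on this neighborhood. If the measure is analytic, it vanishes on the whole open simplex, which is connected. $\square$
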